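# SLATE: Minimax Rates for Robust Reduced-Rank Regression and a Quadratic Gap Between Independent and Adaptive Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In multivariate regression with outlying responses, the coefficient matrix and the outliers can imitate each other. We determine how well they can be separated when the Gaussian covariates are clean and rows are corrupted at random. We obtain the minimax Frobenius error up to constants, both for independently drawn outliers and for outliers chosen after seeing the sample. The two rates differ. At a fixed contamination level, a rank-$r$ matrix of size $p\times q$ can be estimated consistently from $N\gg r(p+q)$ rows exactly when $r=o(\log N)$ in the first model, and exactly when $r=o(\log(N/(p+q)))$ in the second. For $r=p\le q$ we also find the exact limiting errors. They yield regression problems that need $q^{1+o(1)}$ rows against independent outliers and $q^{2+o(1)}$ rows against adaptive ones. All lower bounds hold for arbitrary estimators.

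## 1 Introduction

Gene expression panels, sensor arrays and asset portfolios record many responses at once, and a single fault can spoil a whole response vector. A standard description is the reduced-rank model of She & Chen (2017),

$$y_i=B^{*\top}x_i+c_i^*+e_i,\qquad i=1,\dots,N, \tag{1}$$

where $B^*\in\mathbb R^{p\times q}$ has rank at most $r$ and about $\varepsilon N$ of the vectors $c_i^*$ are nonzero. The D4R paper (Anonymous, 2026) stresses that separating $B^*$ from the $c_i^*$ is an identification problem. For unit noise, its distributed estimator has error of order at most $\sqrt{r(p+q)/N}+\varepsilon(q+\log N)$.

We ask for the statistical limit of this identification problem. If the adversary chooses the rows, an error of order $\varepsilon$ is unavoidable even for $q=1$ (Diakonikolas et al., 2026, Section 5.1). We therefore let each row be *exposed* with probability $\varepsilon$, independently of everything else. The adversary may replace exposed responses, and all covariates stay intact. There are two natural versions.

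- **Independent outliers.** Each exposed response is drawn independently from an arbitrary law $Q(\cdot\mid x_i)$, which may depend on $B^*$.
- **Adaptive outliers.** The exposed responses may depend on $B^*$, the exposed set and the entire clean sample.

Let $\mathcal M_{\rm ind}\le\mathcal M_{\rm ad}$ be the minimax errors. Each is the infimum of those $\delta$ for which some estimator has $\|\hat B-B^*\|_F\le\delta$ with probability at least $0.9$, for every $B^*$ and every adversary.

Our **contributions** are the following. 1) We determine both errors up to constants, and hence the ranks at which consistency is possible. 2) We compute exact limits, which give a quadratic separation between the two adversaries. 3) We introduce SLATE (**S**creening, **L**isting **A**nd **T**ail **E**limination), an estimator that attains both rates and has a one-round distributed version.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $P_S$ for the projection onto $S$, and $\operatorname{rad}$ for the radius of the smallest enclosing ball. The standard normal density in any dimension is $\varphi$, its one-dimensional distribution function is $\Phi$, and $\gamma=N(0,I_p)$. The letters $g,z$ denote standard Gaussian variables or vectors. Put

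$$D=r(p+q),\qquad L(s)=\log(e+N\varepsilon^2/s),\qquad \ell=L(D),$$

$$b=\Phi^{-1}\Big(\frac1{2-2\varepsilon}\Big),\qquad I(h)=\frac{h-1-\log h}{2}\quad(h\ge1).$$

We fix $\bar\varepsilon<1/2$ and set $\kappa=(1-2\bar\varepsilon)/6$. Unless stated otherwise, constants depend only on $\bar\varepsilon$. For $\varepsilon\le\bar\varepsilon$ we have $b\asymp\varepsilon$.

## 2 Related Work

**Robust Low-rank Regression.** She & Chen (2017) study the joint fit of signal and outliers, and Anonymous (2026) bounds the error for $B^*$. When covariates are contaminated too, Gao (2020) obtains the minimax rate $\sqrt{D/N}+\varepsilon$ by regression depth. The constant $b$ is Huber's (1964) minimax bias for a scalar Gaussian mean.

**Clean Covariates.** The closest work is Diakonikolas et al. (2026). For $q=1$ and independent outliers, they obtain the rate $\sqrt{p/N}+\varepsilon/\sqrt{L(p)}$. They call this model "adaptive" because $Q$ depends on $x_i$. We borrow their idea of testing on rows with extreme covariates. Together with a VC bound as in Gao (2020), it gives our upper bound for $\mathcal M_{\rm ad}$. With several responses, that bound is not optimal for independent outliers, and proving it optimal for adaptive outliers requires different constructions.

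**Adaptive Adversaries.** Canonne et al. (2023) separate adaptive from oblivious contamination for Gaussian mean *testing*, with sample sizes $n^{4/3}$ against $n$ up to logarithms. They note that the usual estimation problems appear to have no such gap. Blanc & Valiant (2025) prove a general equivalence up to factors polynomial in the sample size and the bit length of an observation. Lechner et al. (2025) construct a special class on an infinite domain that separates the two notions. Our separation is for Gaussian linear regression with response-only corruption.

**Techniques.** Our tests extend those of Yatracos (1985). Reducing to a small subspace before a finer estimate appears in Diakonikolas et al. (2018). One lower bound uses hidden-direction moment matching (Diakonikolas et al., 2017). Lemma C.1(i) adapts Linhart's (1977) argument on mean width.

## 3 SLATE Framework

Let $P_B$ be the law of a clean row with coefficient $B$, and let $\hat P$ be the empirical law of the batch of rows in use. For a finite set $\Theta$ in Euclidean space, define

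$$W(\Theta)=\int\max_{\theta\in\Theta}\varphi(y-\theta)\,dy,\qquad w(\Theta)=\mathbb E\max_{\theta\in\Theta}\langle\theta,z\rangle .$$

Diakonikolas et al. (2026) use $W$ to prove lower bounds. We also use it to build estimators.

A *test* consists of a set $\Omega\subseteq\mathbb R^p$ and matrices $B_1,\dots,B_K$, with repetitions allowed. Its $j$-th *cell* contains the pairs $(x,y)$ for which $x\in\Omega$ and $j$ is the first index minimizing $\|y-B_j^\top x\|$. Given a family of tests and a tolerance $\eta$, call $B$ *plausible* if

$$\hat P(A)\ge(1-\varepsilon)P_B(A)-\eta\quad\text{for every cell }A\text{ of every test}.$$

Suppose that all matrices of a test are plausible and $\hat P(\Omega\times\mathbb R^q)\le\gamma(\Omega)+\eta$. Summing over its cells gives

$$(1-\varepsilon)\int_\Omega W(\{B_j^\top x\}_j)\,d\gamma(x)\le\gamma(\Omega)+(K+1)\eta. \tag{2}$$

**Tail tests.** Let $k=\min(2r,p)$ and $\tau\ge1$. A tail test at level $\tau$ compares two matrices $B,B'$ of rank at most $r$ on

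$$\Omega_S=\{x:\ k\tau^2\le\|P_Sx\|^2\le4k\tau^2\},$$

where $S$ is a $k$-dimensional subspace containing the columns of $B-B'$. Write $\pi_\tau=\gamma(\Omega_S)$. The *pilot* is any matrix of rank at most $r$ that is plausible for all tail tests with $\tau^2=1+\ell/(4k)$, at tolerance $C\sqrt{D/N}$.

**Screening.** Given a pilot $B_0$ and an integer $K$, let $\mathcal N$ be a maximal $\varepsilon K^{-3}$-separated subset of

$$\{B:\ \operatorname{rank}B\le r,\ \|B-B_0\|_F\le C_1\varepsilon\}.$$

Test every $K$-tuple from $\mathcal N$ on $\Omega=\{x:(1-\varepsilon)W(\{B_j^\top x\}_j)>1+\kappa\varepsilon\}$, at tolerance $2\varepsilon K^{-3}$. Let $\mathcal F$ be the set of plausible members of $\mathcal N$.

Fix $B_1\in\mathcal F$ and put $V_1=\{0\}$. For $j=2,\dots,K$, choose $B_j\in\mathcal F$ to maximize $\|(B_j-B_1)P_{V_{j-1}^\perp}\|_F$, and add the row space of $B_j-B_1$ to $V_{j-1}$ to form $V_j$. Put $V=V_K$. The same construction with columns defines $U\subseteq\mathbb R^p$. Both spaces have dimension at most $2rK$.

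Screening confines most of the uncertainty to a small subspace, which a short list covers. Comparing the members of that list takes few rows, so the final tail tests can use very extreme covariates. Appendix A gives the full procedure.

## 4 Theoretical Analysis

**Assumption 1.** *The variables $x_i\sim N(0,I_p)$ and $e_i\sim N(0,I_q)$ are independent. The values $1\le r\le\min(p,q)$ and $0<\varepsilon\le\bar\varepsilon$ are known.*

**Assumption 2.** *$N\ge CD$ for a sufficiently large constant $C$.*

We first record what one screening step achieves.

**Proposition 3.** *Under Assumptions 1 and 2, consider a batch of at least $N/5$ rows. Let $B_0$ be independent of it, with rank at most $r$ and $\|B_0-B^*\|_F\le C_1\varepsilon$. Suppose $K_0\le K\le e^{\ell/20}$, where $K_0$ is a large constant. With probability at least $0.99$, the set $\mathcal F$ contains a matrix within $\varepsilon K^{-3}$ of $B^*$, and every $B\in\mathcal F$ satisfies*

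$$\|(B-B_1)P_{V^\perp}\|_F\le C_2\varepsilon\sqrt{\frac{r}{(r+\log K)\log K}},\qquad \|P_{U^\perp}(B-B_1)\|_F\le\frac{C_2\varepsilon}{\sqrt{\log K}}. \tag{3}$$

This leads to the minimax rates.

**Theorem 4.** *Under Assumptions 1 and 2,*

$$\mathcal M_{\rm ad}\asymp\sqrt{\frac DN}+\varepsilon\sqrt{\frac r{r+\ell}},$$

$$\mathcal M_{\rm ind}\asymp\sqrt{\frac DN}+\varepsilon\left\{\sqrt{\frac r{r+L(1)}}+\frac1{\sqrt{L(p)}}+\sqrt{\frac r{\ell(r+\ell)}}\right\}.$$

All three terms in braces are needed. The first does not involve $p$ or $q$ and dominates at high rank. The second dominates when $r=q=1$ and $1\ll L(p)\ll L(1)$. The third dominates when $r=p=1$ and $\ell\ll\sqrt{L(1)}$.

**Corollary 5.** *Fix $\varepsilon\in(0,1/2)$ and suppose $D/N\to0$. Then $\mathcal M_{\rm ind}\to0$ if and only if $r=o(\log N)$, and $\mathcal M_{\rm ad}\to0$ if and only if $r=o(\log(N/(p+q)))$.*

The next result identifies the constants.

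**Theorem 6.** *Under Assumption 1, fix $\varepsilon\in(0,1/2)$, and let $r\to\infty$ and $D/N\to0$. If $r=p\le q$, then*

$$\mathcal M_{\rm ind}=\frac{b}{\sqrt{I^{-1}\big(\tfrac1p\log N\big)}}+o(1),\qquad \mathcal M_{\rm ad}=\frac{b}{\sqrt{I^{-1}\big(\tfrac1p\log\tfrac Nq\big)}}+o(1).$$

*For arbitrary $p,q$, both errors tend to $b$ if $r/\log N\to\infty$.*

**Corollary 7.** *Fix $\varepsilon\in(0,1/2)$ and $0<\delta<b$. Let $q\to\infty$ and $r=p=\lfloor\log q/I(b^2/\delta^2)\rfloor$. The smallest $N$ giving minimax error at most $\delta$ is $q^{1+o(1)}$ for independent outliers and $q^{2+o(1)}$ for adaptive outliers.*

The gap arises because only extreme rows can push the error below $b$. Against independent outliers, a few such rows suffice after screening. An adaptive adversary can align its attack with the noise in those rows, and then about $q$ of them are needed.

**Corollary 8.** *Under Assumption 1, fix $\varepsilon\in(0,1/2)$ and $\delta>0$. Let the outliers be independent, and let $m\ge2$ machines hold $n=N/m$ rows each. There is $C=C(\varepsilon,\delta)$ such that, if $n\ge CD$ and $\log N\ge Cr$, one communication round gives error at most $\delta$ with probability at least $0.9$. The central machine broadcasts at most $C$ matrices of rank at most $r$, and each other machine returns at most $C$ counts.*

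## 5 Conclusion

Clean covariates resolve the identification problem in (1) up to a logarithmic rank, and that rank depends on what the adversary sees. Our results assume Gaussian design and noise with known covariances. The estimators use exhaustive search, and Diakonikolas et al. (2026) give evidence of a computational barrier already for $q=1$. For $r<p$ with $r\asymp\log N$, we have the rate but not the exact constant.

## A Estimation Algorithm for SLATE

Let $\ell_0$ be a large constant. If the outliers are adaptive, or $r\ge L(1)$, or $\ell\le\ell_0$, return the pilot computed from all rows. Otherwise split the rows into four batches of size $\lfloor N/4\rfloor$.

1. Compute the pilot $B_0$ on batch 1.
2. Screen batch 2 with $K=\lfloor e^{\ell/20}\rfloor$, obtaining $B_1$ and $V$. Project all remaining responses onto $V$.
3. Put $\ell'=L(r(p+\dim V))$ and $K'=\lfloor e^{\ell'/20}\rfloor$. Screen batch 3 with pilot $B_0P_V$ and parameter $K'$. Let $\mathcal L$ be a maximal $\delta_1$-separated subset of the plausible set, where $\delta_1=4C_2\varepsilon/\sqrt{\log K'}$.
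4. On batch 4, run one tail test for each pair in $\mathcal L$, with tolerance $\kappa\varepsilon\pi_\tau$ and level $\tau=\min\{\sqrt{1+L(1)/(4k)},\ \kappa\varepsilon/(8\delta_1)\}$.
5. Pick a plausible $\tilde B\in\mathcal L$ and return $\tilde B+B_1P_{V^\perp}$.

## B Proofs of Main Results

We use two standard facts. Sudakov's inequality gives $w(\Theta)\gtrsim a\sqrt{\log J}$ if $\Theta$ contains $J$ points at mutual distance at least $a$ (Vershynin, 2018). The Gaussian small-ball bound gives $\Pr(\|Hg\|\le s\|H\|_F)\le\sqrt e\,s$ for $H\ne0$.

### B.1 Step 1: The pilot and the upper bound for adaptive outliers

Write each matrix as a product of two factors, and describe $S$ by an orthonormal basis. The cells of tail tests are then defined by three polynomial inequalities of bounded degree in $O(D)$ parameters. By Lemma C.2, with probability at least $0.99$, $B^*$ is plausible and (2) is available with $\eta=C\sqrt{D/N}$.

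Lemma C.3 gives $\pi_\tau\ge ce^{-\ell/4}$, so

$$\eta/\pi_\tau\lesssim\sqrt{D/N}+\sqrt\varepsilon\,(D/N)^{1/4}.$$

Assumption 2 makes this at most $\kappa$, and it is also $O(\sqrt{D/N}+\varepsilon)$. Apply Lemma C.3 to the pilot and $B^*$. The error is $O((\varepsilon+\sqrt{D/N})/\tau)$,ith $\tau^2\gtrsim(r+\ell)/r$. This is the upper bound for $\mathcal M_{\rm ad}$.

### B.2 Step 2: Proof of Proposition 3

Matrices of rank at most $s$ and unit Frobenius norm have a $t$-net of size at most $(9/t)^{(p+q+1)s}$ (Candès & Plan, 2011, Lemma 3.1). Hence $\log|\mathcal N|\lesssim D\log K$. Since $D/N\le2\varepsilon^2K^{-20}$, Lemma C.2 applies with

$$\eta_0\le C\sqrt{KD\log K/N}\le\varepsilon K^{-3}.$$

We have $\mathrm{TV}(P_B,P_{B^*})\le\|B-B^*\|_F$, so the net point nearest to $B^*$ is plausible.

For a tuple from $\mathcal F$, inequality (2) gives $\kappa\varepsilon\gamma(\Omega)\le2(K+1)\varepsilon K^{-3}$. Outside $\Omega$, Lemma C.1(ii) applies with $u=(1+\kappa)\varepsilon/(1-\varepsilon)$. Thus every $K$-tuple from $\mathcal F$ satisfies

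$$\gamma\{x:\ w(\{B_j^\top x\}_j)>C\varepsilon\}\le1/K. \tag{B.1}$$

*Response directions.* Take the greedy tuple defining $V$. Put $a=\max_{B\in\mathcal F}\|(B-B_1)P_{V^\perp}\|_F$ and $H_j=(B_j-B_1)P_{V_{j-1}^\perp}$. For $j\ge2$, the matrix $H_j$ has rank at most $2r$ and $\|H_j\|_F\ge a$. Projecting onto $V_{j-1}^\perp$ shows that

$$\|(B_j-B_i)^\top x\|\ge\|H_j^\top x\|\qquad(i<j). \tag{B.2}$$

Let $s=\max\{1/2,\sqrt{\log K/(8r)}\}$. Then

$$\Pr(\|H_j^\top x\|\ge as)\ge cK^{-1/4}.$$

For $s=1/2$ this follows from the small-ball bound. Otherwise use $\|H_j\|\ge a/\sqrt{2r}$ and $\Pr(g^2\ge\frac14\log K)\ge cK^{-1/4}$.

The fraction of indices with $\|H_j^\top x\|\ge as$ lies in $[0,1]$ and has mean at least $cK^{-1/4}$. So with probability at least $cK^{-1/4}/2>1/K$, there are at least $\sqrt K$ such indices. By (B.2), the corresponding points $B_j^\top x$ are $as$-separated. Sudakov's inequality and (B.1) give $as\sqrt{\log K}\lesssim\varepsilon$. This is the first bound in (3).

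*Covariate directions.* Now take the tuple defining $U$. Put $\Delta_j=B_j-B_1$ and $a=\max_{B\in\mathcal F}\|P_{U^\perp}(B-B_1)\|_F$. The preceding argument, transposed and with $s=1/2$, shows that with probability at least $c$, at least $cK$ of the points $\Delta_jz$ are $a/2$-separated. Therefore

$$a\sqrt{\log K}\lesssim\mathbb E_z\,w(\{\Delta_jz\})=\mathbb E\max_jx^\top\Delta_jz=\mathbb E_x\,w(\{\Delta_j^\top x\}).$$

Also $\mathbb E_x\,w(\{\Delta_j^\top x\})^2\le\sum_j\|\Delta_j\|_F^2\lesssim K\varepsilon^2$. Since $w$ is translation invariant, (B.1) and Cauchy–Schwarz bound the last expectation by $C\varepsilon$. This is the second bound in (3). □

### B.3 Step 3: The upper bound for independent outliers

If $r\ge L(1)$ or $\ell\le\ell_0$, the claimed rate is of order $\sqrt{D/N}+\varepsilon$, and the pilot suffices. Otherwise $N\varepsilon^2/D$ is large, and B.1 gives $\|B_0-B^*\|_F\le C_1\varepsilon$. This fixes $C_1$. The batches are independent, so we may condition on earlier ones.

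By Proposition 3,

$$\|(B_1-B^*)P_{V^\perp}\|_F\lesssim\varepsilon\sqrt{\frac r{\ell(r+\ell)}}. \tag{B.3}$$

The projected responses follow the same model, with coefficient $B^*P_V$ and dimension $\dim V\le\min(q,2rK)$. In particular $\ell'\ge\ell$. The proof of Proposition 3 did not use $r\le q$, so the proposition applies again. It follows that $\mathcal L$ contains a matrix within $2\delta_1$ of $B^*P_V$.

Let $U$ be the covariate subspace of this second screening. By (3), the projections of $\mathcal L$ onto $U$ are $\delta_1/2$-separated. They lie in a ball of radius $C\varepsilon$ and dimension at most $4r^2K'^2$. Since $r<L(1)$ and $K'\le e^{L(1)/20}$, a volume bound gives

$$\log(2|\mathcal L|)\le Cr^2K'^3\le(N\varepsilon^2)^{1/4}$$

for large $\ell_0$. On batch 4, Lemma C.2 therefore holds with $\eta_0\lesssim\varepsilon(N\varepsilon^2)^{-3/8}$. We also have $\tau\ge1$ and $\pi_\tau\gtrsim(N\varepsilon^2)^{-1/4}$. The last part of Lemma C.3 gives

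$$\|\tilde B-B^*P_V\|_F\lesssim\frac\varepsilon\tau\lesssim\varepsilon\sqrt{\frac r{r+L(1)}}+\frac\varepsilon{\sqrt{\ell'}}. \tag{B.4}$$

It remains to bound the last term. As $2r^2K\le\sqrt{N\varepsilon^2}$, we have $\ell'\gtrsim L(rp)$. If $L(rp)\ge r$, then $L(p)\le L(rp)+\log r\le2L(rp)$, so $\ell'\gtrsim L(p)$. If $L(rp)<r$, then $\ell<r$, and $\varepsilon/\sqrt{\ell'}\le\varepsilon/\sqrt\ell$ is of the order of (B.3).

Adding (B.3) and (B.4) proves the upper bound. The total failure probability is at most $0.04$.

### B.4 Step 4: Lower bounds for independent outliers

*The dimension-free term.* Let $J\in\mathbb R^{p\times q}$ have $I_r$ in its upper left corner and zeros elsewhere. For $h\ge1$, compare $\pm B$, where $B=bJ/\sqrt{hr}$.

When $\|B^\top x\|\le b$, Lemma C.4 makes the two conditional response laws equal. For other $x$, keep the clean laws. By the same lemma, the KL divergence between the two samples is

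$$2N\,\mathbb E\big[\|B^\top x\|^2\,\mathbf 1\{\|B^\top x\|>b\}\big]\le2Nb^2e^{-rI(h)}.$$

Le Cam's two-point method gives

$$Nb^2e^{-rI(h)}\le1/100\quad\Longrightarrow\quad\mathcal M_{\rm ind}\ge b/\sqrt h. \tag{B.5}$$

Define $h_s=C_3(1+L(s)/r)$ for a large constant $C_3$. Since $I(h)\ge h/4$ for $h\ge8$,

$$Nb^2e^{-rI(h_s)}\le s/100. \tag{B.6}$$

Taking $h=h_1$ proves the term $\varepsilon\sqrt{r/(r+L(1))}$.

*The covariate term.* Theorem 3.6 of Diakonikolas et al. (2026) treats $q=1$. It states that every estimator has error at least $c(\sqrt{p/N}+\varepsilon/\sqrt{L(p)})$ with probability at least $1/2$, for some coefficient and some $Q$. Appending pure-noise responses gives the same bound for $\mathcal M_{\rm ind}$.

*The remaining terms.* We first show that each $B$ has a contaminated row law $\tilde P_B$ with

$$\mathrm{KL}(\tilde P_B\|P_0)\lesssim\|B\|_F^2\,\Pr(x^\top Bz>\varepsilon)^{1/2}. \tag{B.7}$$

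Fix $x$ and put $\theta=B^\top x$. If $\|\theta\|\le\varepsilon$, let $R=e^{\langle\theta,z\rangle-\|\theta\|^2/2}$. Let $f_+$ and $f_-$ be the positive and negative parts of $(1-\varepsilon)R-1$, so that $\mathbb Ef_-=\varepsilon+\mathbb Ef_+$. Take the outlier density $f_-/\mathbb Ef_-$ relative to $N(0,I_q)$. The mixture then has relative density

$$1+f_+-f_-\,\mathbb Ef_+/\mathbb Ef_-.$$

Since $\mathbb Ef_-^2\le\varepsilon^2+e^{\|\theta\|^2}-1\le3\varepsilon^2$, its $\chi^2$-divergence from $N(0,I_q)$ is at most $4\mathbb Ef_+^2$. Moreover,

$$f_+\le|R-1|\,\mathbf 1\{\langle\theta,z\rangle>\varepsilon\},\qquad\mathbb E(R-1)^4\lesssim\|\theta\|^4.$$

The conditional KL divergence is thus at most $C\|\theta\|^2\Pr_z(\langle\theta,z\rangle>\varepsilon)^{1/2}$. If $\|\theta\|>\varepsilon$, the clean law already satisfies this bound. Averaging over $x$ and applying Cauchy–Schwarz proves (B.7).

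Let $d=\max(p,q)$. Take a standard Gaussian matrix $G$ of size $r\times d$ or $d\times r$, whichever fits in $\mathbb R^{p\times q}$. Condition it on $\|G\|\le C\sqrt d$, an event of probability at least $1/2$. Use the prior $B=\delta G/(C\sqrt{rd})$, padded with zeros. Then $\|B\|_F\le\delta$ and $\|B\|\le\delta/\sqrt r$. Every Frobenius ball of radius $s\delta$ has prior mass at most $2(C's)^{rd}$.

Bernstein's inequality gives

$$\Pr(x^\top Bz>\varepsilon)\le\exp\{-c\min(\varepsilon^2/\delta^2,\ \varepsilon\sqrt r/\delta)\}.$$

Choose either $\delta=\sqrt{D/N}$ or $\delta=c'\varepsilon\sqrt{r/(\ell(r+\ell))}$ with $c'$ small. In the second case the last probability is at most $e^{-2\ell}$. In both cases, (B.7) bounds the mutual information between $B$ and the sample by $C''rd$.

By Fano's inequality, the probability of error at most $s\delta$ does not exceed

$$\frac{C''rd+\log2}{rd\log(1/(C's))-\log2}.$$

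This is below $1/2$ for a small constant $s$. The lower bound for $\mathcal M_{\rm ind}$ is complete.

### B.5 Step 5: Lower bounds for adaptive outliers

Both constructions use Lemma C.5. Write $X$ and $\mathcal E$ for the design and noise matrices.

*Many responses.* Let $G\in\mathbb R^{r\times q}$ be standard Gaussian and independent of $X$. Choose $\lambda_1\ge1$ and $\lambda_2>0$ so that, with probability at least $0.99$,

$$\|G\|\le\lambda_1\sqrt q,\qquad\|G\|_F\ge\lambda_2\sqrt{rq}. \tag{B.8}$$

Universal constants suffice. If $q/r\to\infty$, both may tend to $1$.

Put $\omega=b/(\lambda_1\sqrt{hrq})$, and let $\Delta$ be $\omega G$ padded with zero rows. Let $a_i$ be the first $r$ coordinates of $x_i$. Call row $i$ *extreme* if $\|a_i\|^2>hr$, and stack these $a_i^\top$ in a matrix $\tilde X$. By Lemma C.4,

$$\mathbb E\,\omega^2\|\tilde X\|_F^2\le Nb^2e^{-rI(h)}/q.$$

Suppose the right side is at most $1/100$. Then $\omega\|\tilde X\|\le1$ with probability at least $0.99$. On this event, define the noise in the extreme rows as

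$$\tilde{\mathcal E}=-\omega\tilde XG+(I-\omega^2\tilde X\tilde X^\top)^{1/2}Z,$$

where $Z$ is a fresh standard Gaussian matrix. Use fresh standard noise in all other rows, and in all rows if the event fails. After averaging over $G$, the noise is exactly standard Gaussian given $X$.

Now suppose that this event and (B.8) both hold, and condition on $(X,G)$. The extreme rows of $X\Delta+\mathcal E$ do not involve $G$, and we leave them unchanged. Every other row is independently $N(\theta_i,I_q)$, where $\theta_i=\Delta^\top x_i$ satisfies $\|\theta_i\|\le b$. By Lemma C.4, we can contaminate it so that its law is the same for $\theta_i$ and $-\theta_i$.

Thus, outside an event of probability $0.02$, the data have the same conditional law under $G$ and $-G$. Lemma C.5 gives

$$Nb^2e^{-rI(h)}\le q/100\quad\Longrightarrow\quad\mathcal M_{\rm ad}\ge\frac{\lambda_2}{\lambda_1}\frac b{\sqrt h}. \tag{B.9}$$

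By (B.6), $\mathcal M_{\rm ad}\gtrsim\varepsilon\sqrt{r/(r+L(q))}$.

*Many covariates.* We may take $q=r$ and append pure-noise responses. Let $O$ be a uniform $p\times r$ matrix with orthonormal columns. Put

$$h=h_p,\qquad\Delta=\frac{\varepsilon O}{4\sqrt{hr}},\qquad a=O^\top x,\qquad\theta=\Delta^\top x=\frac{\varepsilon a}{4\sqrt{hr}}.$$

Again call $a$ extreme if $\|a\|^2>hr$. Let $\pi$ be the probability of this event, and let $t=t(h)$ be as in Lemma C.4. Set $\mu=hr^2e^{-rI(h)}\le Ce^{-hr/8}$. By increasing $C_3$, we can arrange that

$$\mu\le c_0\min\{1,\ p/(N\varepsilon^2)\}$$

for any prescribed constant $c_0>0$. In particular, $\pi,t\le1/2$.

For independent standard Gaussian $a,z\in\mathbb R^r$, define

$$f(a,z)=\mathbf 1\{\|a\|^2>hr\}\Big(1-\frac{\varphi(z+2\theta)}{\varphi(z)}\Big)_+ .$$

The last factor is at most $\min\{1,2|\langle\theta,z\rangle|+2\|\theta\|^2\}$. Lemma C.4 therefore gives $\mathbb Ef^2\lesssim\varepsilon^2e^{-rI(h)}$. Put $f_0(z)=\mathbb E_af$ and $f_1(z)=\mathbb E_a[af]$, and define

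$$v(a,z)=\mathbf 1\{\|a\|^2\le hr\}\Big(\frac{f_0(z)}{1-\pi}+\frac{\langle f_1(z),a\rangle}{1-t}\Big),\qquad\Lambda=1-f+v.$$

Bessel's inequality gives $v(a,z)^2\le Chr\,\mathbb E_{a'}f(a',z)^2$. Hence

$$|v|\le C\sqrt\mu\le\tfrac12,\qquad\sup_a\mathbb E_zv^2\lesssim\varepsilon^2\mu/r,\qquad\mathbb E(\Lambda-1)^2\lesssim\varepsilon^2\mu/r. \tag{B.10}$$

The supports of $f$ and $v$ are disjoint, so $\Lambda\ge0$. Since $\mathbb E[aa^\top\mathbf 1\{\|a\|^2\le hr\}]=(1-t)I_r$, for every $z$ we have

$$\mathbb E_a\Lambda=1,\qquad\mathbb E_a[a\Lambda]=0. \tag{B.11}$$

Given $O$, draw the rows $(x_i,e_i)$ independently with density $\Lambda(O^\top x,e)$ relative to the standard Gaussian law. We check the conditions of Lemma C.5.

For condition (i), let $O'$ be an independent copy of $O$. By (B.11), $\Lambda-1$ has only Hermite degrees at least two in $a$. On degree $j$, conditional expectation from $O'^\top x$ to $O^\top x$ has norm at most $\|O^\top O'\|^j$. So the $\chi^2$-divergence of the law of $(X,\mathcal E)$ from the standard law satisfies

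$$1+\chi^2\le\mathbb E\exp\{N\,\mathbb E(\Lambda-1)^2\,\|O^\top O'\|^2\}\le\mathbb E\exp\{Cc_0(p/r)\|O^\top O'\|^2\}.$$

Spherical concentration and two $1/4$-nets of the unit sphere in $\mathbb R^r$ give $\Pr(\|O^\top O'\|>s)\le2\cdot81^re^{-cps^2}$. Thus $(p/r)\|O^\top O'\|^2$ has bounded sub-exponential norm. For small $c_0$, we get $\chi^2\le0.01$.

For condition (ii), compare the laws of $(x,y')$, where $y'=\theta+e$, under $O$ and $-O$. Their $x$-marginals agree because $\Lambda(-a,-z)=\Lambda(a,z)$. For extreme $a$, both conditional densities of $y'$ are proportional to

$$\min\{\varphi(y'-\theta),\ \varphi(y'+\theta)\}.$$

For other $a$, (B.10) puts them within total variation $\varepsilon/4$ of $N(\theta,I_r)$ and $N(-\theta,I_r)$, respectively. Here $\|\theta\|\le\varepsilon/4$, so the two conditional laws are within $\varepsilon$ of each other. Lemma C.4 lets the adversary make them equal.

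Finally, $\|\Delta\|_F=\varepsilon/(4\sqrt h)$. Lemma C.5 gives $\mathcal M_{\rm ad}\gtrsim\varepsilon\sqrt{r/(r+L(p))}$.

We have $\min\{L(p),L(q)\}\le\ell+\log(2r)$ and $\mathcal M_{\rm ad}\ge\mathcal M_{\rm ind}\gtrsim\sqrt{D/N}$. This completes the proof of Theorem 4. Corollary 5 follows by substitution. □

### B.6 Proof of Theorem 6 and Corollary 7

*An estimator with the exact constant.* Either let $\nu=\gamma$ and $h=1$, or let $\nu$ be $\gamma$ conditioned on $hp\le\|x\|^2\le4hp$ for a fixed $h>1$. We show that $n\gg D$ rows with design $\nu$ give error at most $b/\sqrt h+o(1)$, even with adaptive outliers. Inequality (2) and Lemma C.2 hold with $\nu$ in place of $\gamma$.

Fix $K\ge2$ and $\zeta>0$. For each $K$-tuple of matrices of rank at most $r$, with mean $\bar B$, put

$$M=\frac1K\sum_j(B_j-\bar B)(B_j-\bar B)^\top,\qquad Z=x^\top Mx.$$

Test this tuple on $\Omega=\{Z>(b+\zeta)^2\}$. The VC dimension is $O_K(D)$, so we may take $\eta=o(1)$.

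We have $Z\le\operatorname{rad}(\{B_j^\top x\})^2$ and $2(1-\varepsilon)\Phi(b)=1$. Lemma C.1(i) and (2) therefore give $\nu(\Omega)=o(1)$, uniformly over plausible tuples.

By rotation invariance, $\mathbb E_\nu Z\ge h\operatorname{tr}M$ and $\mathbb E_\nu Z^2\le48(\mathbb E_\nu Z)^2$. Cauchy–Schwarz gives

$$\mathbb E_\nu Z\le(b+\zeta)^2+\sqrt{48\nu(\Omega)}\,\mathbb E_\nu Z.$$

Thus every plausible tuple has variance $\operatorname{tr}M\le(b+\zeta)^2/h+o(1)$.

The squared radius of a Euclidean set is the supremum of the variances of finitely supported laws on it. A sample of $K$ points from such a law retains a fraction $1-1/K$ of its variance in expectation. Hence the plausible matrices of rank at most $r$, which include $B^*$, have squared radius at most

$$\frac K{K-1}\,\frac{(b+\zeta)^2}h+o(1).$$

Return the center of their smallest enclosing ball. Since $K$ and $\zeta$ are arbitrary, the claim follows.

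*Upper bounds.* Taking $\nu=\gamma$ gives $b+o(1)$ in all cases. Now let $r=p$. By passing to subsequences, assume that $a=\lim p^{-1}\log(N/q)$ and $a'=\lim p^{-1}\log N$ exist in $[0,\infty]$.

By Cramér's theorem, the shell $hp\le\|x\|^2\le4hp$ has probability $e^{-p(I(h)+o(1))}$. If $I(h)<a$, it contains $n\gg pq$ rows with probability tending to one. Applying the estimator to those rows gives $\mathcal M_{\rm ad}\le b/\sqrt h+o(1)$.

For independent outliers, first compute a pilot and screen with a large fixed $K$, on separate batches. By Proposition 3, this reduces the response dimension to at most $2pK$, at a cost of $C\varepsilon/\sqrt{\log K}$. If $I(h)<a'$, the shell contains $n\gg p^2K$ rows of a fresh batch. Apply the estimator to their projected responses. Since $K$ is arbitrary, $\mathcal M_{\rm ind}\le b/\sqrt h+o(1)$.

*Lower bounds.* For independent outliers, apply (B.5) with any $h$ such that $I(h)>\lim r^{-1}\log N$. This also proves the last sentence of the theorem.

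For adaptive outliers, pass to a further subsequence. If $q/r\to\infty$, use (B.9) with $I(h)>a$ and $\lambda_1,\lambda_2\to1$. If $q/r$ is bounded, then $a=a'$ and (B.5) suffices.

For Corollary 7, fix $s\in(0,1)$. With independent outliers, Theorem 6 shows that $N=\lceil q^{1+s}\rceil$ suffices, and (B.5) shows that $N=\lceil q^{1-s}\rceil$ does not. With adaptive outliers, apply Theorem 6 to $N=\lceil q^{2\pm s}\rceil$. Both errors are nonincreasing in $N$, since rows can be discarded. □

### B.7 Proof of Corollary 8

Put $\tau=\max(1,C\varepsilon/\delta)$ and $\delta_1=\kappa\varepsilon/(8\tau)$. The central machine computes a pilot on half of its rows. It screens the other half with a large constant $K$, which is allowed because $n\ge CD$.

Applying (B.1) to two plausible matrices shows that their difference $\Delta$ satisfies $\|\Delta\|\lesssim\varepsilon/\sqrt{\log K}$. If $\|\Delta\|_F\ge\delta_1$, Chebyshev's inequality gives

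$$\Pr(\|\Delta^\top x\|\le\delta_1/2)\le4\|\Delta\|^2/\delta_1^2.$$

Choose an integer $J$ with $\delta_1\sqrt{\log J}$ a large multiple of $\varepsilon$. Then choose $K\ge J$ so large that the last probability is at most $J^{-2}$ and $\varepsilon K^{-3}\le\delta_1$. If $\mathcal F$ contained $J$ points at mutual distance at least $\delta_1$, their images would be $\delta_1/2$-separated with probability at least $1/2$. Sudakov's inequality would then contradict (B.1).

So a maximal $\delta_1$-separated list has fewer than $J$ members, and one of them is within $2\delta_1$ of $B^*$. Broadcast this list. The other machines, which hold at least $N/2$ rows, return the cell counts of one tail test per pair. Since $\log N\ge Cr$, we have $\pi_\tau\gtrsim N^{-1/4}$, whereas $\eta_0=O(N^{-1/2})$. The last part of Lemma C.3 gives error at most $\delta$. □

## C Technical Lemmas

Put $\bar u=1/(2-2\bar\varepsilon)<1$.

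**Lemma C.1.** *For finite $\Theta$: (i) $W(\Theta)\ge2\Phi(\operatorname{rad}\Theta)$, with equality for two points; (ii) if $W(\Theta)\le1+u$ and $u\le\bar u$, then $w(\Theta)\le Cu$.*

*Proof.* Center the smallest enclosing ball at the origin, and assume its radius $R$ is positive. Let $Ru_j$ be the distinct points of $\Theta$ on its boundary. Their convex hull contains the origin, so $\max_j\langle u_j,z\rangle\ge0$ for all $z$.

Write $z=su_j+z'$ with $z'\perp u_j$. For fixed $z'$, index $j$ attains this maximum exactly when $s$ lies in a ray $[s_0,\infty)$, and necessarily $s_0\ge0$. Conditioning on $j$ and $z'$ shows that the maximum stochastically dominates $|g|$. Hence

$$W(\Theta)\ge e^{-R^2/2}\,\mathbb Ee^{R|g|}=2\Phi(R).$$

The two-point case is an equality. For (ii), part (i) gives $R\lesssim u$, and Jensen's inequality gives $\log W(\Theta)\ge w(\Theta)-R^2/2$. □

**Lemma C.2.** *Suppose the cells and the sets $\Omega$ of a fixed family of tests have VC dimension at most $v\ge1$. For a batch of $n$ rows, put $\eta_0=C\sqrt{v/n}$. With probability at least $0.99$, whatever the adversary does, all these sets satisfy*

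$$\hat P(A)\ge(1-\varepsilon)P_{B^*}(A)-\eta_0,\qquad\hat P(\Omega\times\mathbb R^q)\le\gamma(\Omega)+\eta_0.$$

*Proof.* For the first inequality, apply the VC inequality to the events "the row is unexposed and lies in $A$". For the second, apply it to the covariates. □

A finite class has VC dimension at most the binary logarithm of its size. A class defined by boundedly many polynomial inequalities of bounded degree in $d$ parameters has VC dimension $O(d)$ (Goldberg & Jerrum, 1995).

**Lemma C.3.** *We have $\pi_\tau\ge ce^{-k(\tau^2-1)}$. On the event of Lemma C.2, if $\eta_0\le\eta\le\kappa\pi_\tau$ and both matrices of a tail test are plausible, then*

$$\|B-B'\|_F\lesssim(\varepsilon+\eta/\pi_\tau)/\tau.$$

*In particular, suppose all pairs in a list are tested at tolerance $\eta=\kappa\varepsilon\pi_\tau\ge2\eta_0$, and one member is within $\kappa\varepsilon/(4\tau)$ of $B^*$. Then that member is plausible, and every plausible member is within $C\varepsilon/\tau$ of $B^*$.*

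*Proof.* Put $a=k(\tau^2-1)$. The event $\Omega_S$ holds if one squared coordinate of $P_Sx$ lies in $[1+a,4(1+a)]$ and the others sum to a value in $[k-1,4(k-1)]$. This has probability at least $ce^{-a}$.

Let $\Delta=B-B'\ne0$. Inequality (2) gives

$$\mathbb E\big[2\Phi(\|\Delta^\top x\|/2)-1\mid\Omega_S\big]\le u:=\frac{\varepsilon+3\eta/\pi_\tau}{1-\varepsilon}\le\bar u.$$

Given $\Omega_S$, the direction $\omega$ of $P_Sx$ is uniform. The small-ball bound and $\Pr(\chi_k^2\le2k)\ge1/2$ imply $\Pr(\sqrt k\|\Delta^\top\omega\|\le s\|\Delta\|_F)\le5s$. Therefore

$$(1-5s)\{2\Phi(s\tau\|\Delta\|_F/2)-1\}\le u.$$

Taking $s=(1-\bar u)/10$ gives $\tau\|\Delta\|_F\lesssim u$.

Finally, $\mathbb E[xx^\top\mid\Omega_S]\preceq4\tau^2I_p$. Every cell thus satisfies $|P_B(A)-P_{B^*}(A)|\le2\tau\pi_\tau\|B-B^*\|_F$, which proves the last assertion. □

**Lemma C.4.** *(i) If $\mathrm{TV}(R_+,R_-)\le\varepsilon/(1-\varepsilon)$, there is a law, depending only on the unordered pair, that equals $(1-\varepsilon)R_\pm+\varepsilon Q_\pm$ for suitable laws $Q_\pm$. This applies to $N(\pm\theta,I_q)$ when $\|\theta\|\le b$. (ii) For $h\ge1$,*

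$$h\Pr(\chi_r^2>hr)\le t(h):=\mathbb E\big[(\chi_r^2/r)\mathbf 1\{\chi_r^2>hr\}\big]\le he^{-rI(h)}.$$

*Proof.* Part (i) is the construction of Chen et al. (2018). The measure $(1-\varepsilon)\max(R_+,R_-)$ has mass at most one. Complete it with a multiple of $R_++R_-$. For (ii), note that $t(h)=\Pr(\chi_{r+2}^2>hr)$, and use Chernoff's bound with parameter $(1-1/h)/2$. □

**Lemma C.5.** *Let $\mathcal V$ be a linear space of matrices of rank at most $r$. Suppose a joint law of $(\Delta,X,\mathcal E)$, with $\Delta\in\mathcal V$, has the following properties.*

*(i) The law of $(X,\mathcal E)$ is within total variation $0.1$ of the standard Gaussian law.*

*(ii) An adversary who knows $\Delta$ can alter the exposed rows of $X\Delta+\mathcal E$ to obtain $Y'$ such that the laws of $(\Delta,X,Y')$ and $(-\Delta,X,Y')$ are within total variation $0.1$.*

*(iii) $\|\Delta\|_F\ge\delta$ with probability at least $0.9$.*

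*Then $\mathcal M_{\rm ad}\ge\delta$.*

*Proof.* Draw $B^*$ independently from an isotropic Gaussian on $\mathcal V$ with variance $s^2$. After seeing the clean sample, the adversary draws $\Delta$ from its conditional law given $(X,\mathcal E)$. It sets $A=B^*-\Delta$ and reports $Y=XA+Y'$. This equals $XB^*+\mathcal E$ on every unexposed row.

First suppose that $(X,\mathcal E)$ has the auxiliary law in the statement. As $s\to\infty$, $A$ becomes independent of $(\Delta,X,Y')$ in total variation. By (ii), an estimator based on $(X,Y)$ is then at distance less than $\delta$ from $A+\Delta$ and from $A-\Delta$ with probabilities differing by at most $0.1+o(1)$. By (iii), both events occur together with probability at most $0.1$.

The success probability is therefore at most $0.6+o(1)$. Returning to the true law of $(X,\mathcal E)$ adds at most $0.1$, by (i). The total is below $0.9$. □
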